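# Well-Posed Vector Quasi-Variational Inequalities: When Interior Solutions Must Be Unique

Claude

*Autonomous unpublished manuscript*

We consider a Vector Quasi-Variational Inequality which is well-posed in the sense of Lignola and Morgan, has a continuous and strictly monotone operator, and whose constraints are inactive near every solution. We prove that it has exactly one solution, a zero of the operator, in two cases: when the decision space is finite dimensional, and when the ordered space is finite dimensional and the feasible set is bounded in a reflexive space. The conclusion fails for countably many criteria in $\ell^2$, where the solution set can be a Hilbert cube.

*Keywords:* Vector quasi-variational inequality, well-posedness, uniqueness, monotonicity, Čech cohomology, monotone extension

## 1. Introduction

Vector Variational Inequalities go back to F. Giannessi [7]. M. B. Lignola and J. Morgan [13] defined well-posedness for the Vector Quasi-Variational Inequality (VQ) and for its weak form (WVQ). They left uniqueness of the solution out of the definition, regarding it as unrealistic for vector problems. In finite dimensions they proved that a solvable (WVQ) is well-posed under compactness and continuity assumptions. For (VQ), their Corollary 3.6 also requires that the two problems have the same solutions. This coincidence holds for a class of problems found by N. D. Yen and G. M. Lee [17], but it may fail even for strongly monotone operators.

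In this paper we ask whether a well-posed monotone (VQ) can have several solutions when the constraints are inactive at all of them. Operators are continuous, and monotonicity has the strict meaning given to it in [13]. The answer depends on the dimensions of the decision space $E$ and of the ordered space $Z$.

- Let $E$ be finite dimensional, or let $Z$ be finite dimensional, $E$ reflexive and the feasible set bounded. Then the answer is no: the solution is unique and the operator vanishes there (Corollary 3.4). This follows from a result which allows active constraints, and shows that the constrained solutions must surround every unconstrained solution of maximal positive rank (Theorem 3.3).
- For $E=\ell^2$ and $Z=c$, the space of convergent sequences, the answer is yes, even when the feasible set is a fixed ball (Theorem 4.4).

To our knowledge the question has not been considered before. Other work relates well-posedness to Vector Optimization [4] or studies the connectedness of the solution sets [12], [10]. The closest results concern smooth optimization with finitely many criteria. By [8], the Pareto set of an unconstrained strongly convex $C^2$ problem is diffeomorphic to the simplex of weights if the Jacobian has corank one on it. In [6], points on the edge of a Pareto critical set are shown, under regularity assumptions, to have *some* multiplier with a zero component. Our question concerns points at which *every* multiplier has a zero component, and the difficulty is that multipliers need not be unique. We assume no potential, no differentiability and no constant rank.

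Section 2 collects the definitions and the tools. Section 3 contains the uniqueness results, and Section 4 the infinite dimensional counterexample.

## 2. Background and Preliminaries

Throughout, $E$ and $Z$ are real Banach spaces and $C\subseteq Z$ is a closed, convex, pointed cone. We fix $e\in\operatorname{int}C$, $e\ne0$, and denote the dual cone by $C^*$. The set $K\subseteq E$ and the values $S(u)\subseteq K$, $u\in K$, are nonempty, closed and convex. The operator $A:K\to L(E,Z)$ is continuous for the norm topologies. We put
$$g_u(v)=\langle Au,v-u\rangle_L=(Au)(v-u).$$
The range of $Au$ is denoted by $R(u)$, and $\dim R(u)$ is called the *rank* of $u$.

As in [13], $A$ is *monotone* if $\langle Au-Av,u-v\rangle_L\in C\setminus\{0\}$ for $u\ne v$, that is,
$$g_u(v)+g_v(u)\in -C\setminus\{0\}\qquad\text{for } u\neq v. \tag{1}$$
It is *W-monotone* if the same holds with $\operatorname{int}C$ in place of $C\setminus\{0\}$.

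For $\varepsilon\in C$, the set $Q_\varepsilon$ consists of the points $u\in K$ such that
$$d(u,S(u))\le\|\varepsilon\|\quad\text{and}\quad g_u(v)+\varepsilon\notin -C\setminus\{0\}\quad\forall\,v\in S(u).$$
The set $WQ_\varepsilon$ is defined in the same way with $-\operatorname{int}C$. The solution sets of (VQ) and (WVQ) are $Q_0$ and $WQ_0$. A sequence $(u_n)_n$ is *approximating* for (VQ) (resp. (WVQ)) if $u_n\in Q_{\varepsilon_n}$ (resp. $u_n\in WQ_{\varepsilon_n}$) for some $\varepsilon_n\to0$ in $C$. A problem is *well-posed* if it is solvable and each approximating sequence has a subsequence converging to a solution.

**Lemma 2.1.** *(VQ) is well-posed if and only if (WVQ) is well-posed and $Q_0=WQ_0$. In that case $Q_0$ is compact.*

**Proof.** One has $Q_\varepsilon\subseteq WQ_\varepsilon\subseteq Q_{\varepsilon+\alpha e}$ whenever $\alpha\|e\|>2\|\varepsilon\|$. Hence the two problems have the same approximating sequences. Every sequence in $WQ_0$, in particular every constant one, is approximating, and the assertions follow. ∎

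**Definition 2.2.** A point $u$ is *free* if it is the center of a ball $D\subseteq K$ such that $D\subseteq S(v)$ for every $v\in D$.

The free points form an open set, which is $\operatorname{int}K$ when $S\equiv K$. If $E$ is finite dimensional and $S$ is lower semicontinuous, then $u$ is free exactly when $u\in\operatorname{int}S(u)$. Indeed, take a simplex in $S(u)$ containing $u$ in its interior, and approximate its vertices by points of $S(v)$.

For a free point $v$ the following facts are immediate, the last one by (1).

- **(F1)** $v\in Q_0$ if and only if $R(v)\cap C=\{0\}$.
- **(F2)** If $\xi\circ Av=0$ for some $\xi\in C^*\setminus\{0\}$, then $v\in WQ_0$.
- **(F3)** If $A$ is monotone, $v\in Q_0$, $u\in K$ and $g_u(v)=0$, then $u=v$.

**Lemma 2.3.**

*i) For every separable set $H\subseteq C\setminus\{0\}$, some $\eta\in C^*$ is positive on $H$.*

*ii) If $R$ is a finite dimensional subspace of $Z$ and $R\cap C=\{0\}$, then every linear form on $R$ is the restriction of an element of $C^*$.*

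**Proof.** i) Since $C$ is closed and pointed, the open sets $\{\xi>0\}$, with $\xi\in C^*$ and $\|\xi\|=1$, cover $H$. Take a countable subcover, given by $(\xi_n)_n$, and put $\eta=\sum2^{-n}\xi_n$.

ii) The restrictions form a convex cone in $R^*$. If it were a proper subset, there would be $w\in R\setminus\{0\}$ with $\xi(w)\ge0$ for all $\xi\in C^*$, that is, $w\in C$. ∎

Cohomology will be Čech cohomology with coefficients in $\mathbb Z_2$. A tilde denotes reduced cohomology, which is zero for the empty set in degrees $q\geq 0$. We use three classical facts ([11], [1]).

- **(T1)** A subset of $\mathbb R^k$ has dimension at most $k$, and at most $k-1$ if its interior is empty. A separable metric space which is a countable union of $F_\sigma$ sets of dimension at most $k$ has dimension at most $k$.
- **(T2)** For a compact metric pair $(Y,P)$ one has $H^q(Y,P)=H_c^q(Y\setminus P)$, and this group vanishes for $q>\dim(Y\setminus P)$.
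- **(T3)** If $V$ is an open $r$-cell in a topological $r$-manifold $M$ without boundary, then $\mathbb Z_2=H^r_c(V)\to H_c^r(M)$ is injective.

## 3. Well-posedness and Uniqueness

Up to Corollary 3.4 we make the following assumptions:

- **(A1)** $A$ is monotone and (VQ) is well-posed;
- **(A2)** $E$ is finite dimensional, or else $Z$ is finite dimensional, $E$ is reflexive and $K$ is bounded.

Let $F$ be the set of free solutions of (VQ), and let $F_k$ be the set of those of rank $k$. The set $\Gamma=Q_0\setminus F$ of constrained solutions is compact. The rank is bounded and lower semicontinuous, so each $F_k$ is locally closed.

We first parametrize solutions by multipliers.

**Lemma 3.1.** *Let $y\in F_k$, $k\ge1$. There exist $\Xi\in L(Z,\mathbb R^k)$, an open neighborhood $U$ of $y$ in $F$, an open neighborhood $O$ of $0$ in $\mathbb R^k$, and continuous maps $x:O\to U$ and $\tau:U\to\mathbb R^k$ such that:*

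*i) $x(0)=y$, $\tau\circ x$ is the identity of $O$, and $U\cap F_k\subseteq x(O)$;*

*ii) $\Xi$ maps $R(u)$ onto $\mathbb R^k$ for every $u\in U$;*

*iii) $(s-t)\cdot\Xi g_{x(t)}(x(s))<0$ for all distinct $s,t\in O$.*

**Proof.** Since $Q_0$ is compact, Lemma 2.3 gives $\eta\in C^*$ which is positive at $e$ and at $\langle Au-Av,u-v\rangle_L$ for all distinct $u,v\in Q_0$. For such $u,v$ and for $\xi\in\eta+C^*$, we get
$$\xi\circ Av=0\ \Longrightarrow\ \xi(g_u(v))<0. \tag{2}$$
By (F2) and Lemma 2.1, a free zero of $\xi\circ A$ belongs to $Q_0$. By (2), there is at most one such zero.

Choose $v_1,\dots,v_k\in E$ whose images under $Ay$ form a basis of $R(y)$. By (F1) and Lemma 2.3 there are $\xi_1,\dots,\xi_k\in C^*$ with $\xi_i\langle Ay,v_j\rangle_L=\delta_{ij}$. For the same reason there is $\xi_0\in\eta+\xi_1+\dots+\xi_k+C^*$ with $\xi_0\circ Ay=0$. Put
$$\Xi=(\xi_1,\dots,\xi_k),\qquad \xi(t)=\xi_0+\sum_{i=1}^k t_i\xi_i .$$
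Then $\xi(t)\in\eta+C^*$ for $|t|\le1$.

Let $D$ be a closed ball of free points, with center $y$ and radius $\delta$, on which the matrix $(\xi_i\langle Au,v_j\rangle_L)_{1\le i,j\le k}$ is invertible. For $u\in D$, let $\tau(u)$ be the unique solution $t$ of the system
$$\xi(t)\langle Au,v_j\rangle_L=0,\qquad j=1,\dots,k.$$
The map $\tau$ is continuous. If $u$ has rank $k$, then $\xi(\tau(u))\circ Au=0$.

*We claim that $T=\xi(t)\circ A$ has a zero in $D$ for all small $t$.* Let $0<|t|\le 1$, and put
$$\beta=\|Ty\|>0,\qquad p(u)=4\beta\,(\|u-y\|-\delta/2)_+.$$
A scalar variational inequality with a continuous monotone operator is solvable on every nonempty bounded closed convex subset of a reflexive space [9]. We apply this to the operator $(u,\lambda)\mapsto(Tu,1)$ on the set $\{(u,\lambda):u\in D,\ p(u)\le\lambda\le2\beta\delta\}$. We obtain $u\in D$ such that
$$\langle Tu,v-u\rangle\ge p(u)-p(v)\qquad\forall\,v\in D. \tag{3}$$
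Taking $v=y$ gives $p(u)\le\langle Ty,y-u\rangle\le\beta\|u-y\|$, whence $\|u-y\|\le2\delta/3$. So $u$ is interior to $D$, and (3) yields $\|Tu\|\le4\beta$. It also yields $Tu=0$ if $\|u-y\|<\delta/2$.

If the claim were false, there would therefore be $t_n\to0$ and $u_n\in D$ with
$$\|u_n-y\|\ge\delta/2,\qquad \gamma_n:=\|\xi(t_n)\circ Au_n\|\to0 .$$
The sequence $(u_n)_n$ has a convergent subsequence. This is clear if $E$ is finite dimensional. Otherwise put $\varepsilon_n=\gamma_n(\operatorname{diam}K)\,e/\eta(e)$. Then $\xi(t_n)(g_{u_n}(v)+\varepsilon_n)\ge0$ for all $v\in K$, so $u_n\in WQ_{\varepsilon_n}$ and well-posedness applies. The limit is a free zero of $\xi_0\circ A$ different from $y$, which is impossible. The claim is proved.

Thus, for some $\rho\in\,]0,1]$ and all $|t|<\rho$, the operator $\xi(t)\circ A$ has exactly one zero $x(t)$ in $D$, and $\tau(x(t))=t$. The map $x$ has closed graph and takes values in the compact set $D\cap Q_0$, so it is continuous. Put
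$$U=\{u\in F\cap\operatorname{int}D:\ |\tau(u)|<\rho\},\qquad O=x^{-1}(U).$$
Then i) and ii) hold. Finally, at the vector $g_{x(t)}(x(s))$ the form $\xi(s)$ is negative by (2), while $\xi(t)$ vanishes. Subtracting gives iii). ∎

The next lemma shows that a drop of rank cannot create a boundary of codimension one.

**Lemma 3.2.** *Assume that $F\ne\emptyset$ and that the maximal rank $r$ on $F$ is positive. Then $F_r$ is open in $Q_0$ and is a topological $r$-manifold without boundary. The set*
$$\Sigma=(F\cap\overline{F_r})\setminus F_r$$
*has dimension at most $r-2$, and is empty if $r=1$.*

**Proof.** Apply Lemma 3.1 at a point of $F_r$. By ii) we have $U\subseteq F_r$, and by i) the map $x:O\to U$ is a homeomorphism. This proves the first assertion.

If $u\in F_0$, then $g_u\equiv0$, and (F3) gives $F=\{u\}$, contrary to $r\geq 1$. So $F_0=\emptyset$, which settles the case $r=1$.

Let $r\ge2$. Then $\Sigma$ is covered by countably many locally closed sets $U\cap\Sigma\cap F_k$, where $1\le k\le r-1$ and $U$ is given by Lemma 3.1 at a point of $F_k$. The map $\tau$ embeds such a set in $\mathbb R^k$. By (T1), it suffices to show that its image has empty interior.

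Suppose that the image contains a closed ball $B$ with center $s$. Then $B\subseteq O$ and $x(B)\subseteq\Sigma\cap F_k$. By iii), the inequality
$$(t-s)\cdot\Xi g_{x(t)}(v)>0\qquad\forall\,t\in\partial B$$
holds for $v=x(s)$. By compactness of $\partial B$, it holds for all $v\in F$ near $x(s)$. For such a $v$, Brouwer's theorem gives $t\in B$ with $\Xi g_{x(t)}(v)=0$.

Since $x(t)$ has rank $k$, ii) shows that $\Xi$ is injective on $R(x(t))$. Hence $g_{x(t)}(v)=0$, and $v=x(t)$ by (F3). So $F_k$ contains a neighborhood of $x(s)$ in $F$, which contradicts $x(s)\in\overline{F_r}$. ∎

**Theorem 3.3.** *Assume (A1) and (A2). Let $z\in F$ have maximal rank $r$ on $F$, with $r\ge1$. Then either $g_z$ vanishes somewhere on $\Gamma$, or the map*
$$g_z:\Gamma\longrightarrow R(z)\setminus\{0\}$$
*induces a nonzero homomorphism on $\widetilde H^{r-1}$. In both cases $\Gamma\ne\emptyset$. If $S\equiv K$, the second alternative holds.*

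**Proof.** If $v\in\Gamma$ and $g_z(v)=0$, then $g_v(z)\in-C\setminus\{0\}$ by (1), so $z\notin S(v)$. This excludes the first alternative when $S\equiv K$.

Assume now that $g_z$ has no zero on $\Gamma$, and consider the compact sets
$$Y=\Gamma\cup\overline{F_r},\qquad P=Y\setminus F_r=\Gamma\cup\Sigma.$$
Apply Lemma 3.1 at $z$. The map $\Xi$ identifies $R(z)$ with $\mathbb R^r$, and we put $g=\Xi g_z$. By (F3), the only zero of $g$ in $Y$ is $z$.

Let $\omega$ generate $H^r(\mathbb R^r,\mathbb R^r\setminus\{0\})$. Take a closed ball $B\subseteq O$ with center $0$, and put $V=x(\operatorname{int}B)$. By iii), $s\cdot g(x(s))<0$ on $\partial B$. Hence $g\circ x$ is linearly homotopic to $s\mapsto-s$ as a map $(B,\partial B)\to(\mathbb R^r,\mathbb R^r\setminus\{0\})$. So $g^*\omega$ generates $H^r(Y,Y\setminus V)=H^r_c(V)$, and (T3) gives
$$g^*\omega\ne0\quad\text{in } H^r(Y,P)=H_c^r(F_r).$$

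The class $\omega$ is the coboundary of the generator $\omega'$ of $\widetilde H^{r-1}(\mathbb R^r\setminus\{0\})$. By naturality, $g^*\omega'\neq0$ in $\widetilde H^{r-1}(P)$.

If $r=1$, then $P=\Gamma$. If $r\ge2$, Lemma 3.2 and (T2) give $H^{r-1}(P,\Gamma)=H_c^{r-1}(\Sigma)=0$, so the restriction $H^{r-1}(P)\to H^{r-1}(\Gamma)$ is injective. In both cases $g^*\omega'$ is nonzero on $\Gamma$. ∎

**Corollary 3.4.** *Assume (A1) and (A2), and assume that all solutions of (VQ) are free. Then (VQ) has exactly one solution $u_o$, and $Au_o=0$.*

**Proof.** Since $\Gamma=\emptyset$, every solution has rank $0$ by Theorem 3.3. Uniqueness follows from (F3). ∎

We can now determine, for interior solutions, exactly which problems satisfy the hypotheses of [13, Corollary 3.6].

**Corollary 3.5.** *Let $K\subseteq\mathbb R^n$ be compact, and suppose that:*

*i) $S$ is lower semicontinuous and has closed graph;*

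*ii) $A$ is W-monotone;*

*iii) $u\in\operatorname{int}S(u)$ for every $u\in WQ_0$.*

*Then the following are equivalent:*

*a) (VQ) is well-posed;*

*b) $Q_0=WQ_0$;*

*c) (VQ) has exactly one solution;*

*d) there exists $u_o\in S(u_o)$ with $Au_o=0$.*

**Proof.** Under i), the scalar quasi-variational inequality defined by $S$ and by any continuous operator is solvable [2]. Using the operator $\xi\circ A$ with $\xi\in C^*\setminus\{0\}$, we get $WQ_0\neq\emptyset$. By [13, Proposition 3.5], compactness of $K$, i) and solvability imply that (WVQ) is well-posed. So a) and b) are equivalent by Lemma 2.1, and a) implies c) by Corollary 3.4.

Let $Q_0=\{u_o\}$. Choose $\eta\in C^*$ positive at $e$ and at all vectors $-g_u(v)$, $u,v\in K$, which lie in $C\setminus\{0\}$. For $\xi\in\eta+C^*$, a solution of the scalar problem belongs to $Q_0$, so it equals $u_o$. By iii), $\xi\circ Au_o=0$. Taking differences, every element of $C^*$ vanishes on $R(u_o)$, and d) follows.

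Finally, assume d). Then $u_o\in Q_0$, and ii) gives $g_v(u_o)\in-\operatorname{int}C$ for $v\ne u_o$. By iii), such a $v$ is not in $WQ_0$. Hence b) holds. ∎

Active constraints do permit many solutions, and the degree $r-1$ in Theorem 3.3 cannot be changed.

**Example 3.6.** Let $S\equiv K$ be the unit ball of $\mathbb R^r$, and let $a_0,\dots,a_r$ be the vertices of a simplex containing $K$ in its interior. Take $C=\mathbb R^{r+1}_+$, and let $A$ have components $A_iu=u-a_i$. At each point of $K$, a combination of the $A_iu$ with positive weights vanishes. Thus $Q_0=K$, the problem is well-posed, and $\Gamma$ is a sphere of dimension $r-1$.

If (1) is only required with $-C$ in place of $-C\setminus\{0\}$, the operator in Corollary 3.4 need not vanish at any solution.

**Example 3.7.** Let $E=\mathbb C^2$ with its real scalar product, $S\equiv K=\{\|u\|\le2\}$ and $C=\mathbb R_+^3$. For $\lambda\in\mathbb C$ put
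$$G_\lambda(a,b)=(\lambda b,\ \lambda-\bar\lambda a).$$
Then $\langle G_\lambda u-G_\lambda v,u-v\rangle=0$ for all $u,v$. Moreover, $G_\lambda$ vanishes at $v_\lambda=(\lambda/\bar\lambda,0)$, where we set $v_0=0$. Let $A$ have the three components
$$G_\zeta u+(\|u\|-1)_+\,u,\qquad\zeta^3=1.$$
Each component is monotone in the usual, non-strict sense.

A weak solution $u$ solves the scalar problem for some convex combination $G_\lambda u+(\|u\|-1)_+u$ of the components. Testing with $v_\lambda$ gives $(\|u\|-1)_+\langle u,v_\lambda-u\rangle\ge0$, so $\|u\|\le1$. On the unit ball the components add up to zero. Hence $Q_0=WQ_0$ is the unit ball, all solutions are free, and (VQ) is well-posed by [13, Proposition 3.5] and Lemma 2.1. But $A(a,b)=0$ at a solution would require $a=\zeta^2$ for all three values of $\zeta$.

## 4. Infinitely Many Criteria in Hilbert Space

We now show that Corollary 3.4 fails when both spaces are infinite dimensional. We first construct the sets of multipliers of the future solutions, and then an operator which has them.

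Let $X$ be the separable Banach space of sequences $w=(w_j)_{j\ge1}$ in $L^1(0,1)$ with $\|w\|=\sum_j\|w_j\|_1<\infty$. Let $J=[0,1]^{\mathbb N}$ be the Hilbert cube, and define a continuous map $\theta:J\to X$ by
$$\theta(s)_j=2^{-j}\mathbf 1_{[0,s_j]}.$$
The first lemma splits $X$ continuously into lines and points, each of which meets the compact set $\theta(J)$.

**Lemma 4.1.** *There is a continuous map $\sigma:X\to J$ such that, for every $s\in J$,*
$$\sigma^{-1}(s)=\theta(s)+L_s,$$
*where $L_s$ is a linear subspace of dimension at most one.*

**Proof.** Take a countable weak* dense subset of the unit ball of $X^*$, and let $(f_j)_j$ list each of its elements infinitely often. Write $u^{<j}=(u_1,\dots,u_{j-1},0,\dots)$. Define $L_s$ as the set of $u\in X$ such that
$$\int_0^{s_j}|u_j|-\int_{s_j}^1|u_j|+s_j\|u^{<j}\|-|f_j(u^{<j})|=0\qquad\forall\,j\ge1. \tag{4}$$
This set contains $0$ and is stable under multiplication by real numbers.

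For $u\in L_s$, (4) gives $s_j\|u\|-|f_j(u)|\to0$. So $|f_j(u)|-|f_j(u')|\to0$ for any two unit vectors $u,u'\in L_s$. By the choice of $(f_j)_j$, we get $|f(u)|=|f(u')|$ for all $f\in X^*$, and hence $u'=\pm u$. Thus $L_s$ is a subspace of dimension at most one.

Given $w\in X$, we solve the condition $w-\theta(s)\in L_s$ for $s$, one coordinate at a time. Once $s_1,\dots,s_{j-1}$ are known, so is $u^{<j}$, where $u=w-\theta(s)$. The $j$-th equation then says that $s_j$ is a zero of
$$h_j(t)=\int_0^t|w_j-2^{-j}|-\int_t^1|w_j|+t\|u^{<j}\|-|f_j(u^{<j})|.$$
This function is absolutely continuous, $h_j(0)\le0\le h_j(1)$, and
$$h_j'\ge|w_j-2^{-j}|+|w_j|\ge2^{-j}\quad\text{almost everywhere}.$$
So the zero exists, is unique, and depends continuously on $(w,s_1,\dots,s_{j-1})$. We put $\sigma(w)=s$. ∎

Below, a map $T$ from a subset of $\ell^2$ to $\ell^2$ is *strictly monotone* if $\langle Tu-Tv,u-v\rangle>0$ for $u\ne v$. It is *monotone* if the non-strict inequality holds.

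**Lemma 4.2.** *Let $M\subseteq X$ be compact, convex and symmetric, with $2\theta(J)\subseteq M$. There are continuous maps $y:J\to\ell^2$ and $N:J\times M\to\ell^2$, with $N$ affine in the second variable, such that:*

*i) $N(\sigma(w),w)=0$ for all $w\in M$;*

*ii) $\langle N(s,w)-N(s',w),\,y(s)-y(s')\rangle>0$ for all $w\in M$ and $s\neq s'$.*

**Proof.** Let $\mathcal A$ be the Banach space of continuous affine functions on $M$, with the supremum norm. Let $\mathcal A_s$ be the closed subspace of functions vanishing on $\Lambda_s=M\cap\sigma^{-1}(s)$. We first show that, for $a\in\mathcal A$,
$$d(a,\mathcal A_s)\le13\,m,\qquad\text{where } m=\max_{\Lambda_s}|a|. \tag{5}$$
If $\Lambda_s$ is a point, it suffices to subtract a constant. Otherwise $L_s=\mathbb Ru$ with $u\in M$ and $2u\notin M$. Then $\theta(s)+u/2\in\Lambda_s$, and some $f\in X^*$ satisfies $|f|\le1$ on $M$ and $f(2u)>1$. For a suitable $\lambda$ with $|\lambda|\le8m$, the function
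$$w\mapsto a(\theta(s))+\lambda f(w-\theta(s))$$
agrees with $a$ at $\theta(s)$ and at $\theta(s)+u/2$, hence on the segment $\Lambda_s$. Its norm is at most $m+\frac32\cdot 8m$, which proves (5).

If $a\in\mathcal A_s$ and $s^n\to s$, then $\max_{\Lambda_{s^n}}|a|\to0$, because $M$ is compact and $\sigma$ is continuous. By (5), the mapping $s\mapsto\mathcal A_s$ is lower semicontinuous. Its values are closed and convex, so by Michael's theorem [15] it has a continuous selection through every point of its graph.

Fix distinct $q,q'\in J$. The affine subspaces $\sigma^{-1}(q)$ and $\sigma^{-1}(q')$ are disjoint. Hence some $f\in X^*$ vanishes on $L_q+L_{q'}$ and equals $1$ at $\theta(q)-\theta(q')$. The functions $f(\theta(q)-\cdot\,)\in\mathcal A_q$ and $f(\,\cdot-\theta(q'))\in\mathcal A_{q'}$ add up to $1$. Extend them to continuous selections $s\mapsto a_s$ and $s\mapsto b_s$.

There are disjoint open neighborhoods $U$ of $q$ and $U'$ of $q'$ such that $a_s+b_{s'}>0$ on $M$ for all $(s,s')\in U\times U'$. Take continuous functions $\alpha,\beta\ge0$ on $J$ which are positive exactly on $U$ and on $U'$, respectively. Define maps into $\mathbb R^2$ by
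$$\hat y(s)=(\alpha(s),\beta(s)),\qquad \hat N(s,w)=-\big(\beta(s)b_s(w),\ \alpha(s)a_s(w)\big).$$
They satisfy i). Since $\alpha\beta\equiv0$, the scalar product in ii) equals
$$\alpha(s)\beta(s')\,[a_s(w)+b_{s'}(w)]+\alpha(s')\beta(s)\,[a_{s'}(w)+b_s(w)].$$
This is always nonnegative, and it is positive for $(s,s')\in U\times U'$.

Countably many of the sets $U\times U'$ cover the complement of the diagonal in $J\times J$. Multiply the corresponding maps by positive constants, so that the $n$-th pair is bounded by $2^{-n}$. Their orthogonal sums are the required $y$ and $N$. ∎

We also need to extend monotone maps without losing continuity or strictness. The first step below follows the method of Debrunner and Flor [5] and Minty [16]. Inequality (6) is a moment inequality of a type known in probability (cf. [3]).

**Lemma 4.3.** *Let $Y\subseteq\ell^2$ be nonempty and compact, and let $T:Y\to\ell^2$ be continuous and strictly monotone. Then $T$ has a continuous, strictly monotone extension to $\ell^2$ which is bounded by $1+\max_Y\|T\|$.*

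**Proof.** *Step 1: a continuous monotone extension with values in the compact set $D=\overline{\operatorname{conv}}\,T(Y)$.* Put
$$\psi_k(t)=(|t|-1/k)_+^3,\qquad\varphi(p)=\sum_{j,k\ge1}c_{jk}\,\psi_k(p_j)\quad(p\in\ell^2).$$
We choose $c_{jk}>0$ so small that the series converges uniformly on bounded sets and
$$\langle Tu-Tv,u-v\rangle\ge\varphi(Tu-Tv)\qquad\forall\,u,v\in Y.$$
This is possible because each term vanishes outside a compact subset of $Y\times Y$ on which the left side is positive. The function $\varphi$ is continuous, even, and positive except at $0$.

For every finite convex combination $\bar p=\sum\lambda_ip^i$ one has
$$\sum_{i,l}\lambda_i\lambda_l\,\varphi(p^i-p^l)\ge2\sum_i\lambda_i\,\varphi(p^i-\bar p). \tag{6}$$
It suffices to check this for $\psi=\psi_k$ and real numbers $t_i$ with $\sum\lambda_it_i=0$. Since $\psi''$ is convex, the function $h(t)=\sum_l\lambda_l\psi(t-t_l)-\psi(t)$ has $h''\geq 0$. Therefore $\sum_i\lambda_ih(t_i)\ge h(0)$, which is the required inequality.

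By Zorn's lemma, the graph of $T$ lies in a maximal set $G\subseteq\ell^2\times D$ such that
$$\langle p-p',u-u'\rangle\ge\varphi(p-p')\qquad\forall\,(u,p),(u',p')\in G. \tag{7}$$
Fix $u\in\ell^2$ and finitely many points $(u^i,p^i)\in G$. For every convex combination $\bar p=\sum\lambda_ip^i$, (6) and (7) give
$$\sum_i\lambda_i\langle\bar p-p^i,u-u^i\rangle=\frac12\sum_{i,l}\lambda_i\lambda_l\langle p^i-p^l,u^i-u^l\rangle\ge\sum_i\lambda_i\varphi(\bar p-p^i).$$
So $\langle\bar p-p^i,u-u^i\rangle\ge\varphi(\bar p-p^i)$ for some $i$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, some $\bar p$ satisfies this inequality for all $i$.

By compactness of $D$ and maximality of $G$, there is then $p\in D$ with $(u,p)\in G$. By (7) and compactness of $D$, this $p$ is unique and depends continuously on $u$.

*Step 2: a strictly monotone extension to one point $u\notin Y$.* Consider the compact convex subset of $\ell^2\times\mathbb R$ formed by the integrals
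$$\int_Y\big(u-v,\ \langle Tv,v-u\rangle\big)\,d\mu(v),$$
where $\mu$ ranges over the Borel probability measures on $Y$. If the first component vanishes, then $\mu$ is not a point mass, and the second component equals
$$\frac12\iint\langle Tv-Tv',v-v'\rangle\,d\mu(v)\,d\mu(v')>0.$$
So the set can be strictly separated from the ray $\{0\}\times\,]-\infty,0]$. This gives $p\in\ell^2$ and $\lambda\ge0$ with $\langle p-\lambda Tv,u-v\rangle>0$ for all $v\in Y$. Increasing $\lambda$ slightly, we may assume $\lambda>0$. Put $Tu=p/\lambda$.

*Step 3: conclusion.* Given $u\neq v$, extend $T$ to $Y\cup\{u,v\}$ by Step 2, and then to $\ell^2$ by Step 1. The result is a bounded continuous monotone extension, and its monotonicity inequality is strict near the pair $(u,v)$. Countably many such extensions therefore suffice for all pairs. Take a convex combination of them and of the extension from Step 1, with positive weights. If the weights of the former are small enough, the series converges uniformly and has the stated bound. ∎

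**Theorem 4.4.** *Let $E=\ell^2$, let $Z=c$, and let $C$ be the cone of nonnegative sequences. There exist a closed ball $K$ and a continuous W-monotone operator $A:E\to L(E,Z)$ such that, for $S\equiv K$:*

*i) (VQ) is well-posed;*

*ii) $Q_0$ lies in $\operatorname{int}K$ and is homeomorphic to the Hilbert cube;*

*iii) $Au\neq0$ for every $u\in K$.*

**Proof.** Every compact subset of a Banach space lies in the closed convex hull of a null sequence [14, Proposition 1.e.2]. So there is a null sequence $(w^i)_i$ in $X$, with a symmetric set of terms, such that
$$2\theta(J)\subseteq M_0:=\overline{\operatorname{conv}}\{w^i: i\in\mathbb N\}.$$
Choose $\lambda_i\in\,]0,1/2]$ with $\lambda_i\to0$ and $w^i/\lambda_i\to0$. Apply Lemma 4.2 to the compact set $M=\overline{\operatorname{conv}}\{\pm w^i/\lambda_i\}$, which contains $M_0$.

The map $y$ is injective by Lemma 4.2 ii), so $Y=y(J)$ is a Hilbert cube. For $w\in M$, let $T_w$ be an extension of $y(s)\mapsto N(s,w)$ given by Lemma 4.3. The maps $T_w$ are uniformly bounded. Let $P$ be the metric projection onto the compact set $\overline{\operatorname{conv}}\,Y$, and define
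$$A_iu=(1-\lambda_i)T_0u+\lambda_iT_{w^i/\lambda_i}u+u-Pu,\qquad A_\infty u=T_0u+u-Pu.$$
These maps are continuous, and $A_i\to A_\infty$ uniformly. Hence
$$\langle Au,v\rangle_L=(\langle A_iu,v\rangle)_{i\in\mathbb N}$$
defines a continuous operator $A:E\to L(E,c)$. All the $A_i$, including $A_\infty$, are strictly monotone, so $A$ is W-monotone. Put $w^\infty=0$. Since $N(s,\cdot)$ is affine,
$$A_i\,y(s)=N(s,w^i)\qquad\forall\,i\in\mathbb N\cup\{\infty\}. \tag{8}$$
Let $K$ be a closed ball containing $Y$ in its interior.

*Every point of $Y$ solves (VQ).* Suppose that $\langle Ay(s),v\rangle_L\in-C$. By (8), the continuous affine function $a(w)=\langle N(s,w),v\rangle$ is nonpositive on $M_0$. Since $\sigma(\theta(s))=s$, we have, for every $i$,
$$0=a(\theta(s))=\tfrac12a(2\theta(s))+\tfrac14a(w^i)+\tfrac14a(-w^i).$$
Hence $a(w^i)=0$ for all $i$, that is, $\langle Ay(s),v\rangle_L=0$.

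*Every approximating sequence has a subsequence converging to a point of $Y$.* Let $u_n\in WQ_{\varepsilon_n}$ with $\varepsilon_n\to0$. Separate the convex set $g_{u_n}(K)+\varepsilon_n$ from $-\operatorname{int}C$. This gives a probability vector $(\mu^n_i)_i$ on $\mathbb N\cup\{\infty\}$ such that
$$\sum_i\mu_i^n\langle A_iu_n,u_n-v\rangle\le\|\varepsilon_n\|\qquad\forall\,v\in K.$$
Put $b_n=\sum_i\mu_i^nw^i\in M_0$ and $y_n=y(\sigma(b_n))$. By (8) and Lemma 4.2 i),
$$\sum_i\mu_i^nA_iy_n=N(\sigma(b_n),b_n)=0.$$
Take $v=y_n$, and use $\lambda_i\le1/2$ and $\langle u_n-Pu_n,Pu_n-y_n\rangle\ge0$. We obtain
$$\|\varepsilon_n\|\ge\sum_i\mu_i^n\langle A_iu_n-A_iy_n,u_n-y_n\rangle\ge\tfrac12\langle T_0u_n-T_0y_n,u_n-y_n\rangle+\|u_n-Pu_n\|^2 .$$
Thus $u_n-Pu_n\to0$. By compactness, along a subsequence we have $u_n\to\bar u$ and $y_n\to\bar y\in Y$. In the limit $\langle T_0\bar u-T_0\bar y,\bar u-\bar y\rangle=0$, so $\bar u=\bar y$.

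Applying this to constant sequences gives $Q_0=WQ_0=Y$, and i) and ii) follow. Finally, if $Au=0$ for some $u\in K$, then (F3) would give $Y=\{u\}$. This proves iii). ∎

**Remark 4.5.** The operator of Theorem 4.4 is not claimed to be strongly monotone or Lipschitz continuous, nor to be the derivative of a vector function. We do not know whether such an example can have any of these properties.
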